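# Sharp Limits on the Accuracy of Confidence Intervals for Quantiles When Applying Importance Sampling

Claude

*Autonomous unpublished manuscript*

Chu and Nakayama showed that a confidence interval for a quantile estimated by importance sampling is asymptotically valid if the likelihood ratio has a finite moment of order $2+\epsilon$. This paper determines how far that result can be strengthened. We consider importance sampling without stratification, and take the worst case over models in which this moment is bounded, the quantile function is smooth, and the variance is bounded away from zero. If the variance constant is known, the coverage error has exact order $n^{-\epsilon/(2+2\epsilon)}$. If it is estimated, the exact order is $n^{-\epsilon/(3+\epsilon)}$, provided that $\epsilon<3$ and the bandwidth lies in an explicit range depending on the smoothness. Three moments thus give $n^{-1/4}$ rather than the usual $n^{-1/2}$. We also find the minimax rate for estimating the variance constant, and show that the estimator of Chu and Nakayama attains it with a suitable finite difference. Nevertheless, their interval can be improved. In the same bandwidth range, omitting a single term from the variance estimator reduces the order of the coverage error, and a test-inversion interval has error $O(n^{-\min(\epsilon,1)/2})$.

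Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]: Nonparametric statistics

General Terms: Theory

Additional Key Words and Phrases: Coverage error, importance sampling, minimax lower bound, quantile, value-at-risk, variance estimation

## 1. INTRODUCTION

Let $X$ be a simulation output with cumulative distribution function (CDF) $F$, and let $\xi_p=F^{-1}(p)$ be its $p$-quantile, where $0<p<1$. Quantiles serve as measures of risk, and they are often estimated with importance sampling (IS). One draws $n$ samples under a new probability measure, weights each by its likelihood ratio $L$ to estimate $F$, and inverts the estimate. The resulting quantile estimator obeys a central limit theorem (CLT) with variance constant $\kappa_p^2$, where $\kappa_p=\psi_p\phi_p$. Here $\psi_p^2$ is the variance constant of the CDF estimator at $\xi_p$, and the sparsity $\phi_p$ is the reciprocal of the density at $\xi_p$.

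Glynn [1996] and Glasserman et al. [2000] prove the CLT when $L$ has three moments, and they identify estimation of the density as the obstacle to forming a confidence interval (CI). Chu and Nakayama [2012] remove the obstacle. They estimate $\phi_p$ by a finite difference and $\psi_p^2$ by a sample variance evaluated at the estimated quantile, and they show that the resulting CI is asymptotically valid when $L$ has $2+\epsilon$ moments. They give no rate for the variance estimator or for the coverage. They do note that the Berry–Esseen bound for the CDF estimator is $O(n^{-1/2})$ with three moments and $O(n^{-\epsilon/2})$ with fewer, and they warn that convergence may be slow in the latter case.

For crude Monte Carlo, the accuracy of such intervals is well understood [Reiss 1974; Hall and Sheather 1988]. Less is known for IS. Sun and Hong [2010] bound the remainder in a Bahadur representation when $L$ is bounded near the quantile. Liu and Yang [2012] show, under regularity conditions, that the bootstrap variance estimator has relative standard deviation of order $n^{-1/4}$. Ben Gal [2026] gives lower bounds on the sample size needed to certify the relative variance of an IS estimator of a probability. We know of no sharp rates for quantile CIs under a moment condition on $L$.

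In this paper we obtain such rates, in the worst case over a class of models with a bounded moment of order $2+\epsilon$, a quantile function with $k+1$ bounded derivatives, and nondegenerate variance. Our findings are as follows.

- The CI that uses the true $\kappa_p$ has coverage error of exact order $n^{-\epsilon/(2+2\epsilon)}$. Hence no finite number of moments gives $O(n^{-1/2})$.
- The CI of Chu and Nakayama has coverage error of exact order $n^{-\epsilon/(3+\epsilon)}$ when $\epsilon<3$ and the bandwidth satisfies condition (6) below. This is our main result. If $\phi_p$ is known and only $\psi_p$ is estimated, the error is $O(n^{-1/2})$ if and only if $2+\epsilon\ge5$.
- Their estimator of $\kappa_p$, with a suitable finite difference, has the best rate possible for any estimator. When $k=2$ and $2+\epsilon<3+\sqrt5$, the factor limiting this rate is $\psi_p$ rather than the sparsity.
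- The order $n^{-\epsilon/(3+\epsilon)}$ is caused by the one sample located at the estimated quantile. Leaving its term out of the variance estimator reduces the order of the error, and test inversion recovers the rate of the CDF estimator.

The remainder of the paper is arranged as follows. Section 2 reviews the estimators, and Section 3 defines the class of models and the examples behind our lower bounds. Section 4 gives the coverage errors, and Section 5 treats estimation of the variance constant. Section 6 describes the two improved intervals, and Section 7 concludes. All proofs are in the appendix.

## 2. REVIEW OF QUANTILE ESTIMATION FOR IMPORTANCE SAMPLING

A *model* is the law of a pair $(X,L)$ under the IS measure $P_*$, where $L\ge0$ and $E_*[L]=1$. It determines the CDF $F(x)=E_*[L\,I(X\le x)]$, where $I(\cdot)$ is the indicator function. For any function $G$, let $G^{-1}(q)=\inf\{x:G(x)\ge q\}$. Put $Q=F^{-1}$ and

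$$\xi_p=Q(p),\qquad \phi_p=Q'(p),\qquad \psi_p^2=\mathrm{Var}_*[L\,I(X\le\xi_p)],\qquad \kappa_p=\psi_p\phi_p .$$

Given independent and identically distributed (i.i.d.) samples $(X_i,L_i)$, $i=1,\dots,n$, define

$$\tilde F_n(x)=\frac1n\sum_{i=1}^nL_iI(X_i\le x),\qquad s_n^2(x)=\frac1n\sum_{i=1}^nL_i^2I(X_i\le x)-\tilde F_n(x)^2. \tag{1}$$

With one stratum, the estimators in Theorem 4.1 of Chu and Nakayama [2012] are

$$\tilde\xi_{p,n}=\tilde F_n^{-1}(p),\qquad \tilde\psi_{p,n}=s_n(\tilde\xi_{p,n}),\qquad \tilde\phi_{p,n}=\frac1{h_n}\sum_jw_j\tilde F_n^{-1}(p+c_jh_n). \tag{2}$$

Here $h_n>0$ is the bandwidth, and the $w_j$ and $c_j$ are finitely many constants. We say that the finite difference has *order* $k$ if $\sum_jw_jc_j^{\,i}=I(i=1)$ for $i=0,\dots,k$. The central difference has order 2, and the combined difference in their Section 7 has order 4. Their weighted combinations provide every order. We assume throughout that

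$$h_n\to0\quad\text{and}\quad nh_n^2\to\infty .$$

Fix $0<\alpha<1$, let $\Phi$ be the standard normal CDF, and let $z=\Phi^{-1}(1-\alpha/2)$. Each choice of $\hat\kappa$ gives a CI

$$\mathcal I_n(\hat\kappa)=\big[\tilde\xi_{p,n}-z\hat\kappa/\sqrt n,\ \tilde\xi_{p,n}+z\hat\kappa/\sqrt n\,\big]. \tag{3}$$

Chu and Nakayama propose $\hat\kappa=\tilde\psi_{p,n}\tilde\phi_{p,n}$, and their experiments use $\hat\kappa=\tilde\psi_{p,n}\phi_p$ as a benchmark. If a required inverse is infinite, we take the interval to be empty and the affected estimators of $\psi_p$ and $\phi_p$ to be zero.

## 3. A CLASS OF MODELS

Fix $\epsilon>0$, an integer $k\ge1$, a number $\delta$ with $0<4\delta<\min(p,1-p)$, and a constant $B\ge[p(1-p)]^{-1/2}$, so that $B\ge2$. Let $\mathcal M$ be the class of models satisfying the following assumptions.

ASSUMPTION M1. $E_*[L^{2+\epsilon}I(X\le Q(p+\delta))]\le B$.

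This is the moment condition of Chu and Nakayama, with a common bound.

ASSUMPTION M2. *On $[p-\delta,p+\delta]$, the function $Q$ has $k+1$ continuous derivatives, $Q'\ge1/B$, and $|Q^{(j)}|\le B$ for $1\le j\le k+1$.*

This assumption controls the bias of the finite difference, which we always take to have order $k$.

ASSUMPTION M3. $\psi_p\ge1/B$.

The *worst-case coverage error* of (3) is

$$\mathrm{Err}_n(\hat\kappa)=\sup_{\mathcal M}\big|P_*\{\xi_p\in\mathcal I_n(\hat\kappa)\}-(1-\alpha)\big| .$$

We write $x_n\asymp y_n$ if $x_n/y_n$ lies between two positive constants for all large $n$. Our results involve the rates

$$\tau_n=n^{-\min(\epsilon,1)/2},\qquad a_n=n^{-\epsilon/(2+2\epsilon)},\qquad b_n=n^{-\epsilon/(3+\epsilon)},\qquad d_n=n^{-\min\{\epsilon/(2+\epsilon),\,1/2\}},$$

of which $\tau_n$ is the Berry–Esseen rate for the CDF estimator. The error of the finite difference will be bounded by

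$$e_n=h_n^k+(nh_n^\gamma)^{-1/2}+(nh_n^2)^{-1},\qquad\text{where }\gamma=\frac{2+\epsilon}{1+\epsilon}. \tag{4}$$

Our lower bounds all start from one family of examples. Let $S\subset(p-\delta,p+\delta)$ be an interval of length $m$, and let $\ell\ge1$. Define $L(x)=\ell$ on $S$ and $L(x)=1$ on $(0,p+4\delta]\setminus S$. On $(p+4\delta,1)$, let $L(x)$ be the constant for which $1/L$ integrates to 1 over $(0,1)$. In the *block model* $(S,\ell)$, the output $X$ has density $1/L$ under $P_*$, and its likelihood ratio is $L(X)$. Then $F$ is uniform on $(0,1)$, $\xi_p=p$, $\phi_p=1$, and $\psi_p^2\ge p(1-p)$. The model belongs to $\mathcal M$ whenever

$$m\,\ell^{1+\epsilon}\le1. \tag{5}$$

## 4. COVERAGE ERROR OF THE CONFIDENCE INTERVALS

We first suppose that the variance constant is known.

THEOREM 4.1. *For every $\epsilon>0$, $\mathrm{Err}_n(\kappa_p)\asymp a_n=n^{-\epsilon/(2+2\epsilon)}$.*

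This rate is always slower than $\tau_n$. The event $\{\tilde\xi_{p,n}\le x\}$ depends on the variance of $\tilde F_n(x)$, and Assumption M1 allows $n$ times this variance to change by order $a_n$ when $x$ moves by $n^{-1/2}$.

The estimator $\tilde\psi_{p,n}$ follows this change, because it is evaluated at $\tilde\xi_{p,n}$. However, it introduces an error of a different kind.

THEOREM 4.2.

*(i) If $\epsilon<3$, then $\mathrm{Err}_n(\tilde\psi_{p,n}\phi_p)\asymp b_n=n^{-\epsilon/(3+\epsilon)}$. If $\epsilon\ge3$, then $\mathrm{Err}_n(\tilde\psi_{p,n}\phi_p)=O(n^{-1/2})$.*

*(ii) For every $\epsilon>0$, $\mathrm{Err}_n(\tilde\psi_{p,n}\tilde\phi_{p,n})=O(b_n+e_n)$. If $\epsilon<3$ and*

$$e_n=o(b_n), \tag{6}$$

*then $\mathrm{Err}_n(\tilde\psi_{p,n}\tilde\phi_{p,n})\asymp b_n$.*

For $h_n=cn^{-v}$, condition (6) is equivalent to

$$\frac\epsilon k<(3+\epsilon)\,v<\min\Big\{\frac32,\ \frac{3-\epsilon}{\gamma}\Big\}. \tag{7}$$

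With the central difference ($k=2$), this admits the standard choice $v=1/5$ for all $\epsilon\le1.7$, and the choice $v=1/3$ of Hall and Sheather [1988] for all $\epsilon<1$. For each $\epsilon<3$, the range is nonempty when $k$ is large enough.

The exponent can be explained heuristically as follows. The estimated quantile is one of the samples, and it tends to be one with a large weight. If that weight is $\ell$, the sample adds about $\ell^2/n$ to $\tilde\psi_{p,n}^2$, and so widens the interval of which it is the center. In a block model with $m=\ell^{-1-\epsilon}$, the estimated quantile falls in the block with probability of order $\sqrt n\,m$. Place the block where the interval would otherwise just miss $\xi_p$. The widening then turns these misses into hits as long as $\ell^2/n$ is at least of order $\sqrt n\,m$, and both quantities equal $b_n$ when they balance. The lower bound in Theorem 4.2 is thus attained by overcoverage, whereas our example for Theorem 4.1 undercovers.

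The rates $a_n$ and $b_n$ agree at $\epsilon=1$, where both are $n^{-1/4}$. Under (6), estimating the variance constant worsens the worst-case coverage when $\epsilon<1$ and improves it when $1<\epsilon<3$.

The lower bounds do not rely on letting the model change with $n$.

COROLLARY 4.3. *Let $r_n>0$ with $r_n\to0$. There is a single model in $\mathcal M$ for which the coverage error of $\mathcal I_n(\kappa_p)$ is not $O(r_na_n)$. If $\epsilon<3$, the same holds with $b_n$ in place of $a_n$ for $\mathcal I_n(\tilde\psi_{p,n}\phi_p)$ and, under (6), for $\mathcal I_n(\tilde\psi_{p,n}\tilde\phi_{p,n})$.*

## 5. ESTIMATING THE VARIANCE CONSTANT

We next ask whether some other method could estimate $\kappa_p$ more accurately than (2). For a parameter $\vartheta$ of the model, define the minimax risk

$$R_n(\vartheta)=\inf_{\hat\vartheta}\ \sup_{\mathcal M}\ E_*\big[\min(|\hat\vartheta-\vartheta|,1)\big],$$

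where the infimum is over all estimators based on $(X_i,L_i)$, $i=1,\dots,n$.

THEOREM 5.1. *For every $\epsilon>0$ and $k\ge1$,*

$$R_n(\psi_p)\asymp n^{-\epsilon/(2+2\epsilon)},\qquad R_n(\phi_p)\asymp n^{-k/(2k+\gamma)},\qquad R_n(\kappa_p)\asymp R_n(\psi_p)+R_n(\phi_p).$$

*These rates are attained by $\tilde\psi_{p,n}$, $\tilde\phi_{p,n}$ and their product when $h_n=n^{-1/(2k+\gamma)}$.*

Comparing the exponents shows that $\psi_p$ is strictly harder to estimate than $\phi_p$ exactly when

$$2+\epsilon<k+1+\sqrt{k^2+1}.$$

For $k=2$ the threshold is $3+\sqrt5\approx5.24$ moments. Under the traditional assumption of three moments, $\psi_p$ is the harder factor for every $k$, and no estimator of $\kappa_p$ converges uniformly faster than $n^{-1/4}$.

The rate for $\phi_p$ is analogous to rates for regression with a degenerate design [Gaïffas 2005]. The rate for $\psi_p$ is specific to quantiles. At a known point, the variance could be estimated at the faster rate $d_n$. The difficulty is that the data cannot reveal on which side of $\xi_p$ a block of length $n^{-1/2}$ lies.

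## 6. IMPROVING THE COVERAGE

The discussion after Theorem 4.2 suggests replacing $\tilde\psi_{p,n}$ with the left limit

$$\check\psi_{p,n}=s_n(\tilde\xi_{p,n}-).$$

This amounts to using $I(X_i<\tilde\xi_{p,n})$ instead of $I(X_i\le\tilde\xi_{p,n})$ in the variance estimator.

THEOREM 6.1.

*(i) For every $\epsilon>0$, $\mathrm{Err}_n(\check\psi_{p,n}\phi_p)=O(d_n)$. In particular, four moments give $O(n^{-1/2})$.*

*(ii) If $\epsilon<3$ and (6) holds, then $\mathrm{Err}_n(\check\psi_{p,n}\tilde\phi_{p,n})=O\big(b_n^{3/4}(d_n+e_n)^{1/4}\big)=o(b_n)$.*

Under (7), the gain in part (ii) is a positive power of $n$.

We can recover the rate of the CDF estimator by giving up the symmetric form (3). Following the test-inversion method that Francisco and Fuller [1991] use for survey data, let

$$V_\pm(x)=\tilde F_n(x)\pm z\,s_n(x)/\sqrt n,\qquad \mathcal J_n=\big[V_+^{-1}(p),\ V_-^{-1}(p)\big].$$

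This interval requires no bandwidth. Its coverage error follows from the Berry–Esseen bound of Bentkus and Götze [1996] once we show that $V_\pm$ are monotone near $\xi_p$ with high probability.

PROPOSITION 6.2. *For every $\epsilon>0$, $\sup_{\mathcal M}|P_*\{\xi_p\in\mathcal J_n\}-(1-\alpha)|=O(\tau_n)$. For each model in $\mathcal M$, the endpoints of $\mathcal J_n$ differ from those of $\mathcal I_n(\kappa_p)$ by $o_P(n^{-1/2})$.*

Thus, with three moments, the coverage error can be reduced from order $n^{-1/4}$ to $O(n^{-1/2})$ without changing the asymptotic length of the interval.

## 7. CONCLUDING REMARKS

Over the class $\mathcal M$, the variance estimator of Chu and Nakayama, suitably tuned, cannot be improved in rate. Their interval can be improved, because under (6) its worst-case coverage error is governed by a single sample. The extremal models undersample a short interval near the quantile, so a well-designed change of measure may do better than the worst case.

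Several questions remain. Our lower bounds apply to combined IS and stratified sampling, since one stratum is a special case, but we proved the upper bounds only without stratification. We have not treated the right-tail estimator in Theorem 4.2 of Chu and Nakayama [2012]. We have not found the exact coverage error when (6) fails, which includes $h_n=cn^{-1/2}$. Finally, we do not claim that the bounds in Section 6 are sharp.

## APPENDIX

Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on $p,\delta,\epsilon,k,B,\alpha$ and the coefficients of the finite difference. All statements are for $n$ sufficiently large, uniformly over $\mathcal M$. We drop the subscripts $p$ and $n$ from parameters, estimators and the bandwidth. Note that

$$n^{-1/2}\le\tau_n\le d_n=o(a_n),\qquad d_n\le b_n+n^{-1/2},\qquad d_n=o(b_n)\ \text{ if }\epsilon<3 .$$

We use the following published results.

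**(R1)** Let $Y_1,\dots,Y_n$ be i.i.d. with mean 0, variance 1 and $E|Y_1|^{2+\eta}=\beta<\infty$, where $0<\eta\le1$. Then the CDF of $\sqrt n\,\bar Y$ is uniformly within $C\beta n^{-\eta/2}$ of $\Phi$ [Petrov 1995, Theorem 5.7]. The same holds for $\sqrt n\,\bar Y/[n^{-1}\sum_i(Y_i-\bar Y)^2]^{1/2}$ [Bentkus and Götze 1996].

**(R2)** Suppose two laws have $\chi^2$-divergence at most $K/n$ and parameter values that differ by $2s$. Then under one of the laws, any estimator based on $n$ i.i.d. samples errs by at least $s$ with probability at least $e^{-K}/4$ [Tsybakov 2009, Chapter 2].

### A.1. Preliminaries

Put $U=F(X)$ and $U_i=F(X_i)$. For $|u-p|\le\delta/2$, Assumption M2 gives $\{U\le u\}=\{X\le Q(u)\}$ and

$$E_*[L\,I(U\le u)]=u. \tag{8}$$

Let $H(u)=E_*[L^2I(U\le u)]$ and $\sigma^2(u)=H(u)-u^2$, so $\sigma(p)=\psi$. For $u<u'$ in this range and $t>0$, splitting according to whether $L\le t$ gives

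$$0\le H(u')-H(u)\le t(u'-u)+Bt^{-\epsilon}.$$

The choice $t=(u'-u)^{-1/(1+\epsilon)}$ yields

$$H(u')-H(u)\le C(u'-u)^{\epsilon/(1+\epsilon)}. \tag{9}$$

Hence there is a constant $\delta_1\in(0,\delta/2]$ such that $1/(2B)\le\sigma\le C$ on $J=[p-\delta_1,p+\delta_1]$. Moreover,

$$|\sigma(u')-\sigma(u)|\le C\big(t|u'-u|+t^{-\epsilon}\big)\qquad(u,u'\in J,\ t\ge1). \tag{10}$$

Let $G_n(u)=n^{-1}\sum_iL_iI(U_i\le u)$ and $\hat u=F(\tilde\xi)$, with $F(\infty)=1$. For $u\in J$ we have $\{\hat u\le u\}=\{G_n(u)\ge p\}$, so (R1) gives

$$P_*\{\hat u\le u\}=\Phi\Big(\frac{\sqrt n(u-p)}{\sigma(u)}\Big)+O(\tau_n). \tag{11}$$

Let $W=(p-\delta_1,p+\delta_1]$. By (8), $P_*\{L>0,U=u\}=0$ for each $u\in W$. So, almost surely, no two samples with positive weights have the same $U_i\in W$, and $\hat u$ has no atom in $W$. On $\{\hat u\in W\}$ we have $\tilde\xi=Q(\hat u)$, and there is a unique index $\hat\imath$ with $U_{\hat\imath}=\hat u$ and $L_{\hat\imath}>0$. Write $\hat L=L_{\hat\imath}$.

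We treat two cases together.

- In the *estimated case*, set $\hat\phi=\tilde\phi$, $\mu_n=d_n+e_n$ and $\omega_n=1/(nh)$.
- In the *exact case*, set $\hat\phi=\phi$, $\mu_n=d_n$ and $\omega_n=1/n$.

In both cases,

$$1/n\le\omega_n\le n\omega_n^2\le\mu_n. \tag{12}$$

We set $\iota=1$ when $\hat\kappa=\tilde\psi\hat\phi$, and $\iota=0$ when $\hat\kappa=\check\psi\hat\phi$.

Let $N=\{1,\dots,n\}$, $\bar c=\max_j|c_j|$ and $\rho=(\bar c+1)h$. For $A\subseteq N$, put $\Delta_A(u)=n^{-1}\sum_{i\in A}[L_iI(U_i\le u)-u]$ and

$$\Gamma_A=\sup_{u\in J}|\Delta_A(u)|,\qquad \Omega_A=\sup_{|u-p|\le\rho}|\Delta_A(u)-\Delta_A(p-\rho)|,$$

$$\Xi_A=\sup_{u\in J}\Big|\frac1n\sum_{i\in A}\big[L_i^2I(U_i\le u)-H(u)\big]\Big|,\qquad D_A=\Gamma_A+\Xi_A+\Omega_A/h .$$

The term $\Omega_A/h$ is omitted in the exact case. We omit the subscript $A$ when $A=N$. Each of $\Gamma_A$, $\Omega_A$, $\Xi_A$ and $D_A$ is a seminorm of a sum over $A$, so the triangle inequality applies to it.

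LEMMA A.1. *Let $r=\min(1+\epsilon/2,\,2)$. For every $A\subseteq N$,*

$$E_*[\Gamma_A^2]\le C/n,\qquad E_*[\Xi_A^r]\le Cn^{1-r},\qquad E_*[(\Omega_A/h)^2]\le C/(nh^\gamma),\qquad E_*[D_A]\le C\mu_n .$$

*Also, $|D_A-D_{A\setminus\{i\}}|\le C\mu_n$ whenever $L_i\le n^{1/(2+\epsilon)}$.*

PROOF. Let $(U_i,Y_i)$ be i.i.d. pairs and $1\le q\le2$. Then

$$E\sup_u\Big|\sum_{i\in A}\big(Y_iI(U_i\le u)-E[Y_iI(U_i\le u)]\big)\Big|^q\le4^q\,n\,E|Y_1|^q .$$

Indeed, symmetrization with random signs costs a factor $2^q$. Given the data, ordered by the $U_i$, the symmetrized supremum is at most the largest absolute partial sum. By Doob's and Jensen's inequalities, its $q$th moment is at most $(4\sum_iY_i^2)^{q/2}\le2^q\sum_i|Y_i|^q$.

The first bound follows by taking $Y=L\,I(U\le p+\delta_1)$ and $q=2$, and the second by taking $Y=L^2I(U\le p+\delta_1)$ and $q=r$. For the third, take $Y=L\,I(p-\rho<U\le p+\rho)$ and $q=2$, and use (9). The fourth follows because $n^{1/r-1}=d_n$.

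Finally, $|D_A-D_{A\setminus\{i\}}|\le D_{\{i\}}\le C[(1+L_i^2)/n+(1+L_i)\omega_n]$. If $L_i\le n^{1/(2+\epsilon)}$, then $L_i^2/n\le d_n$ and $L_i\omega_n\le L_i^2/n+n\omega_n^2$. Now apply (12). □

Define the event $\mathcal G=\{\Gamma<h,\ D\le1\}$ in the estimated case and $\mathcal G=\{\Gamma<\delta_1,\ D\le1\}$ in the exact case. By Lemma A.1 and Markov's inequality,

$$P_*(\mathcal G^c)\le C\mu_n. \tag{13}$$

LEMMA A.2.

*(i) On $\mathcal G$, we have $\hat u\in W$, $|\hat u-p|\le\Gamma$ and $|\tilde\psi^2-\sigma^2(\hat u)|\le\Xi+3\Gamma$.*

*(ii) On $\{\Gamma<h\}$, we have $|\tilde\phi-\phi|\le C(h^k+\Gamma+\Omega/h)$.*

*(iii) On $\mathcal G$, with $Z=D_{N\setminus\{\hat\imath\}}+\mu_n+\hat L\omega_n$, we have*

$$\hat\kappa=\phi\,\big[\sigma^2(\hat u)+\iota\hat L^2/n\big]^{1/2}+O(Z).$$

PROOF. (i) Since $\Gamma<\delta_1$, we have $G_n(p-\delta_1)<p<G_n(p+\delta_1)$, so $\hat u\in W$. The inequalities $G_n(\hat u-)\le p\le G_n(\hat u)$ give $|\hat u-p|\le\Gamma$. The last claim follows from $|G_n(u)^2-u^2|\le3\Gamma$ on $J$.

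(ii) Let $|q-p|\le\bar ch$. Then $G_n(p-\rho)<q<G_n(p+\rho)$, so $\tilde F_n^{-1}(q)=Q(u_q)$ for some $u_q\in(p-\rho,p+\rho]$ with $G_n(u_q-)\le q\le G_n(u_q)$. It follows that $|u_q-q+\Delta(p-\rho)|\le\Omega$. With $p'=p-\Delta(p-\rho)$, Assumption M2 and Taylor's theorem give

$$\tilde\phi=\frac1h\sum_jw_jQ(p'+c_jh)+O(\Omega/h)=Q'(p')+O(h^k+\Omega/h).$$

Also, $|Q'(p')-\phi|\le B\Gamma$.

(iii) The two sums in $\check\psi^2$ are the sums in (1) at $x=\tilde\xi$ with the index $\hat\imath$ omitted. Since $G_n\le2$ on $J$,

$$\check\psi^2=\sigma^2(\hat u)+O\big(D_{N\setminus\{\hat\imath\}}+1/n\big),\qquad \tilde\psi^2=\check\psi^2+\hat L^2/n+O(\hat L/n).$$

In the estimated case, $\Gamma+\Omega/h\le D_{N\setminus\{\hat\imath\}}+C(1+\hat L)\omega_n$, so (ii) gives $\hat\phi=\phi+O(Z)$. On $\mathcal G$, the quantities $\tilde\psi$, $\check\psi$ and $\hat\phi$ are bounded, and $\sigma(\hat u)\ge1/(2B)$. Taking square roots and multiplying proves the claim. □

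The next lemma is the main tool for Theorems 4.2 and 6.1. It shows that an error computed without sample $\hat\imath$ affects the coverage only to the order of its expectation. Its use of leave-one-out quantities is in the spirit of the randomized concentration inequalities of Chen and Shao [2007].

LEMMA A.3. *Let $\lambda_0=n^{1/(2+\epsilon)}$.*

*(i) For $\lambda\ge\lambda_0$, $\ P_*\{\hat u\in W,\ \hat L>\lambda\}\le C(\sqrt n\,\lambda^{-1-\epsilon}+\tau_n)$.*

*(ii) For each $A\subseteq N$, let $Y_A\ge0$ be a function of the samples indexed by $A$. Suppose that $Y_{A\cup A'}\le Y_A+Y_{A'}$ for disjoint $A$ and $A'$, that $E_*[Y_A]\le\mu$ for all $A$, and that $|Y_A-Y_{A\setminus\{i\}}|\le\mu$ whenever $L_i\le\lambda_0$. Then for every $y$,*

$$P_*\big\{\hat u\in W,\ \sqrt n|\hat u-y|\le Y_{N\setminus\{\hat\imath\}}\big\}\le C(\mu+\tau_n).$$

PROOF. Split $N$ into two sets whose sizes differ by at most 1. Let $A$ be either set and $A'$ the other. Let $\mathcal F$ be the $\sigma$-field generated by the samples in $A$, and put $G_A(K)=n^{-1}\sum_{i\in A}L_iI(U_i\in K)$ and $\nu=|A'|/n$. Applying (R1) to the samples in $A'$ gives, for $u\in J$,

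$$P_*\{\hat u\le u\mid\mathcal F\}=\Phi\Big(\frac{g(u)}{\sigma(u)}\Big)+O(\tau_n),\qquad g(u)=\sqrt{n/\nu}\,\big[G_A([0,u])+\nu u-p\big].$$

The function $(g,\sigma)\mapsto\Phi(g/\sigma)$ is Lipschitz on $\mathbb R\times[1/(2B),\infty)$. Using (10) with $t=\sqrt n$, we obtain

$$P_*\{\hat u\in K\mid\mathcal F\}\le C\big(\sqrt n\,|K|+\sqrt n\,G_A(K)+\tau_n\big) \tag{14}$$

for intervals $K=(u,u']\subseteq W$, where $|K|$ denotes length. By monotone limits, (14) holds for all intervals in $W$, including single points. The interval may depend on the samples in $A$.

(i) Apply (14) to each point $U_i\in W$ with $i\in A$ and $L_i>\lambda$, and take expectations. By Assumption M1,

$$P_*\{\hat u\in W,\ \hat\imath\in A,\ \hat L>\lambda\}\le C\big(\sqrt n\,\lambda^{-1-\epsilon}+\tau_n\,n\lambda^{-2-\epsilon}\big).$$

Since $n\lambda^{-2-\epsilon}\le1$, adding the bounds for the two halves proves (i).

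(ii) By subadditivity, it suffices to bound the probability of

$$\mathcal E=\big\{\hat u\in W,\ \sqrt n|\hat u-y|\le2Y_{A\setminus\{\hat\imath\}}\big\}$$

for each of the two halves $A$. Consider the indices $i\in A$ with $U_i\in W$. Call such an index *heavy* if $L_i>\lambda_0$, and *close* if

$$\sqrt n|U_i-y|\le2Y_{A\setminus\{i\}}+4\mu .$$

The number $M$ of heavy indices satisfies $E_*[M]\le nB\lambda_0^{-2-\epsilon}=B$.

Start with the interval $K_0=\{u\in W:\sqrt n|u-y|\le2Y_A+2\mu\}$. Remove the points $U_i$ of all heavy indices, and then add the points $U_i$ of the indices that are both heavy and close. The resulting set $K$ is determined by $\mathcal F$, and it is a disjoint union of at most $2M+1$ intervals.

On $\mathcal E$ we have $\hat u\in K$. To see this, note that if $\hat\imath$ is heavy, then it is close. If it is not heavy, then $Y_{A\setminus\{\hat\imath\}}\le Y_A+\mu$, so $\hat u\in K_0$, and $\hat u$ was not removed because $\hat\imath$ is unique.

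Every nonheavy $i\in A$ with $U_i\in K_0$ is close. Hence, almost surely, $G_A(K)\le n^{-1}\sum_{i\in A}L_iI(i\text{ is close})$. Since $Y_{A\setminus\{i\}}$ is independent of $(U_i,L_i)$, equation (8) gives

$$E_*[L_iI(i\text{ is close})]\le E_*[4Y_{A\setminus\{i\}}+8\mu]/\sqrt n\le12\mu/\sqrt n .$$

Thus $E_*[\sqrt n\,G_A(K)]\le12\mu$. Also, $E_*[\sqrt n\,|K|]\le8\mu$. Summing (14) over the intervals of $K$ and taking expectations gives $P_*(\mathcal E)\le C(\mu+\tau_n)$. □

By continuity of $\sigma$, there are points $y_-<p<y_+$, within $C/\sqrt n$ of $p$, such that

$$\sqrt n\,[Q(y_\pm)-\xi]=\pm z\phi\,\sigma(y_\pm). \tag{15}$$

Fix any such points. Taylor's theorem gives $\sqrt n(y_\pm-p)/\sigma(y_\pm)=\pm z+O(n^{-1/2})$. So by (11),

$$P_*\{y_-<\hat u\le y_+\}=1-\alpha+O(\tau_n). \tag{16}$$

LEMMA A.4. *Let $\mathcal D$ be the symmetric difference of $\{\xi\in\mathcal I_n(\hat\kappa)\}$ and $\{y_-<\hat u\le y_+\}$. For every $\lambda>0$,*

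$$P_*\big(\mathcal D\cap\mathcal G\cap\{\hat L\le\lambda\}\big)\le C\big(\mu_n+\lambda\omega_n+\iota\lambda^2/n\big). \tag{17}$$

*Consequently, for every $\lambda\ge n^{1/(2+\epsilon)}$,*

$$\mathrm{Err}_n(\hat\kappa)\le C\big(\mu_n+\lambda\omega_n+\iota\lambda^2/n+\sqrt n\,\lambda^{-1-\epsilon}\big). \tag{18}$$

PROOF. Let $T_\pm=\sqrt n(\tilde\xi-\xi)\mp z\hat\kappa$. On $\mathcal G$, the interval covers $\xi$ exactly when $T_+\le0\le T_-$. By (15) and Lemma A.2(iii),

$$T_\pm=\sqrt n\,[Q(\hat u)-Q(y_\pm)]\mp z\phi\,[\sigma(\hat u)-\sigma(y_\pm)]+O\big(Z+\iota\hat L^2/n\big).$$

The first term has the sign of $\hat u-y_\pm$, and its absolute value is at least $\sqrt n|\hat u-y_\pm|/B$. By (10) with $t=c\sqrt n$ and $c$ small, the absolute value of the second term is at most $\sqrt n|\hat u-y_\pm|/(2B)+C\tau_n$. Since $\tau_n\le Z$, there is a constant $C_1$ such that $T_\pm$ is nonzero and has the sign of $\hat u-y_\pm$ unless

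$$\sqrt n|\hat u-y_\pm|\le C_1\big(Z+\iota\hat L^2/n\big).$$

On $\mathcal D\cap\mathcal G$, this inequality must therefore hold for one of the two signs. Apply Lemma A.3(ii) at $y_-$ and at $y_+$, with

$$Y_A=C_1\big(D_A+\mu_n+\lambda\omega_n+\iota\lambda^2/n\big).$$

Its hypotheses hold by Lemma A.1, and (17) follows. Combining (17) with (13), (16) and Lemma A.3(i) gives (18). □

### A.2. Proofs for Section 4

PROOF OF THEOREM 4.1. Define $u_\pm$ by $Q(u_\pm)=\xi\pm z\kappa/\sqrt n$. Then $\sqrt n(u_\pm-p)=\pm z\psi+O(n^{-1/2})$, and (11) gives

$$P_*\{\xi\in\mathcal I_n(\kappa)\}=\Phi\Big(\frac{z\psi}{\sigma(u_+)}\Big)-\Phi\Big(-\frac{z\psi}{\sigma(u_-)}\Big)+O(\tau_n). \tag{19}$$

By (9), $\sigma(u_\pm)=\psi+O(a_n)$. This proves the upper bound.

For the lower bound, fix $0<\theta\le1$ and take the block model with

$$2m=z\sqrt{p(1-p)/n},\qquad S=(p+m,\,p+2m],\qquad \ell=(\theta/m)^{1/(1+\epsilon)} .$$

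It satisfies (5), and it has $\psi^2=p(1-p)$ and $u_\pm=p\pm2m$. Also,

$$\sigma^2(u_-)=\psi^2+O(n^{-1/2}),\qquad \sigma^2(u_+)=\psi^2+m\ell+O(n^{-1/2}).$$

Here $m\ell$ is a fixed positive multiple of $a_n$, and $\tau_n=o(a_n)$. So (19) shows that, for large $n$, the coverage is at most $1-\alpha-c(\theta)a_n$ with $c(\theta)>0$. □

PROOF OF THEOREM 4.2. Let $\ell_n=n^{3/(6+2\epsilon)}$. Then $\ell_n\ge n^{1/(2+\epsilon)}$, and by (12),

$$\ell_n^2/n=\sqrt n\,\ell_n^{-1-\epsilon}=b_n,\qquad \ell_n\omega_n\le\sqrt{b_n\mu_n}. \tag{20}$$

Taking $\iota=1$ and $\lambda=\ell_n$ in (18) gives $\mathrm{Err}_n(\hat\kappa)\le C(b_n+\mu_n)$. Since $d_n\le b_n+n^{-1/2}$ and $n^{-1/2}\le e_n$, this proves all the upper bounds.

Under the hypotheses of the lower bounds, $\mu_n=o(b_n)$ in both cases. Fix $0<\theta\le\min(1,z/4)$, and let $y_+>p$ solve $\sqrt n(y_+-p)=z\sqrt{y_+(1-y_+)}$. Take the block model with

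$$m=\theta b_n/\sqrt n,\qquad S=(y_+,\,y_++m],\qquad \ell=\ell_n .$$

By (20), $m\ell^{1+\epsilon}=\theta$, so the model is in $\mathcal M$. We have $\sigma^2(u)=u(1-u)$ for $u\le y_+$, so $y_+$ satisfies (15). We bound the coverage from below in three steps.

*Step 1: Outcomes with $\hat u\le y_+$.* On $\mathcal G\cap\{\hat u\le y_+\}$ we have $\hat L=1$. Thus (13), (16) and (17) with $\lambda=1$ give

$$P_*\{\xi\in\mathcal I_n(\hat\kappa),\ \hat u\le y_+\}\ge1-\alpha-O(\mu_n).$$

*Step 2: The probability of the block.* We have $\sigma(y_++m)=\sigma(y_+)+O(m\ell)$ and $m\ell=\theta b_n^{3/2}$. Since $\tau_n=o(b_n)$, equation (11) gives

$$P_*\{\hat u\in S\}=\frac{\theta\,\Phi'(z)}{\sqrt{p(1-p)}}\,b_n+o(b_n).$$

*Step 3: Outcomes in the block.* On $\mathcal G\cap\{\hat u\in S\}$ we have $\hat L^2/n=b_n$ and $\sigma^2(\hat u)\ge\sigma^2(y_+)-2m$, where $m\le\mu_n$. Because $\sigma(y_+)\le1/2$, we also have $[\sigma^2(y_+)+b_n]^{1/2}\ge\sigma(y_+)+b_n/2$. Lemma A.2(iii) therefore gives

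$$\hat\kappa\ge\sigma(y_+)+b_n/2-C_2Z$$

for a constant $C_2$. On the other hand,

$$0<\sqrt n(\tilde\xi-\xi)\le z\sigma(y_+)+\theta b_n\le z\,[\sigma(y_+)+b_n/4].$$

So the interval can miss $\xi$ only if $b_n\le4C_2Z$. In that case $\sqrt n|\hat u-y_+|\le b_n\le4C_2Z$. Apply Lemma A.3(ii) with $Y_A=4C_2(D_A+\mu_n+\ell_n\omega_n)$. Together with (13) and (20), this shows that

$$P_*\{\xi\notin\mathcal I_n(\hat\kappa),\ \hat u\in S\}=O\big(\mu_n+\sqrt{b_n\mu_n}\big)=o(b_n).$$

The three steps show that, for large $n$, the coverage is at least $1-\alpha+c(\theta)b_n$ with $c(\theta)>0$. □

PROOF OF COROLLARY 4.3. Write $x_n$ for the relevant rate, $a_n$ or $b_n$, and let $\theta_j=2^{-j}\min(1,z/4)$. We choose $n_1<n_2<\cdots$ inductively. Let $(S_j,\ell^{(j)})$ be the block model from the corresponding proof above, with $n=n_j$ and $\theta=\theta_j$. Let $t_j>p$ be the left endpoint of $S_j$, and put $t_0=p+\delta_1$. Take $n_j$ so large that the following hold:

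- $S_j\subset(p,t_{j-1})$, and $|S_j|\le2^{-j}n_{j-1}^{-2}$ if $j\ge2$.
- The coverage error of this block model at sample size $n_j$ is at least $c(\theta_j)x_{n_j}$.
- $2jr_{n_j}\le c(\theta_j)$, and $j/[n_j(t_{j-1}-p)^2]\le c(\theta_j)x_{n_j}$.
- In the estimated case, $2\bar ch_{n_j}\le t_{j-1}-p$.

Define one model as in Section 3, but with $L=\ell^{(j)}$ on $S_j$ for every $j$. It belongs to $\mathcal M$ because $\sum_j\theta_j\le1$.

We compare this model with the $j$th block model at sample size $n=n_j$. On the event $\{\tilde F_n(t_{j-1})\ge(p+t_{j-1})/2\}$, the interval is determined by the samples with $X_i\le t_{j-1}$, and so is the event itself. By Chebyshev's inequality, the event fails with probability at most $C/[n(t_{j-1}-p)^2]$ in either model.

Now replace each sample with $X_i>t_{j-1}$ by a fixed symbol. The laws of one such censored sample in the two models differ in total variation by at most $2\sum_{i>j}|S_i|\le2n^{-2}$. The two coverages therefore differ by at most $C/[n(t_{j-1}-p)^2]$. For large $j$, the coverage error of the single model is thus at least $c(\theta_j)x_{n_j}/2\ge j\,r_{n_j}x_{n_j}$. □

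### A.3. Proof for Section 5

PROOF OF THEOREM 5.1. We begin with the upper bounds. In the exact case, Lemma A.2(i) and (9) give $|\tilde\psi-\psi|\le C(\Xi+\Gamma^{\epsilon/(1+\epsilon)})$ on $\mathcal G$. By Lemma A.1 and (13), the risk of $\tilde\psi$ is $O(d_n+a_n)=O(a_n)$.

By Lemmas A.1 and A.2(ii), and since $P_*\{\Gamma\ge h\}\le C/(nh^2)$, the risk of $\tilde\phi$ is $O(e_n)$. For $h=n^{-1/(2k+\gamma)}$, the three terms in (4) are $h^k$, $h^k$ and $h^{2k+\gamma-2}\le h^k$. Because $\psi$ and $\phi$ are bounded over $\mathcal M$, the risk of $\tilde\psi\tilde\phi$ is at most $C$ times the sum of the two risks.

For the lower bounds, we compare a block model with a second model having the same function $L(\cdot)$. In the second model, $F$ has a density $f_1$, and $X$ has density $f_1/L$ under $P_*$. The $\chi^2$-divergence of the second model from the first is then $\int_0^1(f_1-1)^2/L\,dx$.

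*The factor $\psi$.* Let $m=n^{-1/2}$, $S=(p,p+m]$ and $\ell=m^{-1/(1+\epsilon)}$, and set

$$f_1(x)=1+\frac m\delta\big[I(p+2\delta<x\le p+3\delta)-I(p-3\delta<x\le p-2\delta)\big].$$

Both $f_1$ and $f_1/L$ are densities, because $L=1$ on the two intervals where $f_1\ne1$. The second model has $Q(u)=u+m$ on $[p-\delta,p+\delta]$, so $\phi=1$ in both models. The block lies above the quantile in the first model and below it in the second. The two values of $\psi^2$ are therefore

$$p(1-p)\qquad\text{and}\qquad p(1-p)+m(\ell-1),$$

where $m\ell=a_n$. The moment in Assumption M1 is at most 2 in both models, so both are in $\mathcal M$. The divergence is $2/(\delta n)$. By (R2), $R_n(\psi)$ and $R_n(\kappa)$ are at least $ca_n$.

*The factor $\phi$.* Let $m=n^{-1/(2k+\gamma)}$, $S=(p-m/2,p+m/2]$ and $\ell=m^{-1/(1+\epsilon)}$. Fix a smooth function $g$ supported in $(-1/2,1/2)$ with $g(0)=0$ and $g'(0)=1$. Let $f_1$ be the derivative of

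$$F_1(x)=x+\eta\,m^{k+1}g\big((x-p)/m\big).$$

The derivatives of $F_1(x)-x$ of orders $1,\dots,k+1$ are $O(\eta)$. So for a small fixed $\eta>0$, the function $F_1$ is a CDF on $(0,1)$ whose inverse satisfies Assumption M2.

Since $L$ is constant on $S$, the function $f_1/L$ is a density, and the moment in Assumption M1 is unchanged. Since $g(0)=0$, the values of $\xi$ and $\psi$ are also unchanged. The sparsity changes from 1 to $1/(1+\eta m^k)$. The divergence is at most $Cm^{2k+1}/\ell=Cm^{2k+\gamma}=C/n$. By (R2), $R_n(\phi)$ and $R_n(\kappa)$ are at least $cm^k$. □

### A.4. Proofs for Section 6

PROOF OF THEOREM 6.1. Use (18) with $\iota=0$. For (i), the choice $\lambda=\sqrt n$ gives the bound $C(d_n+n^{-1/2}+n^{-\epsilon/2})=O(d_n)$.

For (ii), we have $\mu_n=o(b_n)$. Take $\lambda=t\ell_n$ with $t=(b_n/\mu_n)^{1/4}\ge1$. By (20), the bound is at most

$$C\big(\mu_n+t\sqrt{b_n\mu_n}+b_n/t\big)=O\big(b_n^{3/4}\mu_n^{1/4}\big).\qquad\square$$

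PROOF OF PROPOSITION 6.2. For a small constant $c>0$, let $\mathcal G'$ be the event that $\Gamma\le c$, $\Xi\le c$, and $L_i\le c\sqrt n$ for every $i$ with $U_i\le p+\delta_1$. Lemma A.1, Assumption M1 and Markov's inequality give $P_*(\mathcal G')=1-O(\tau_n)$.

On $\mathcal G'$ we have $s_n\ge1/(4B)$ on $Q(J)$. For $u<u'$ in $J$,

$$\big|s_n^2(Q(u'))-s_n^2(Q(u))\big|\le(c\sqrt n+4)\,[G_n(u')-G_n(u)].$$

So if $c$ is small enough, $V_+$ and $V_-$ are nondecreasing on $Q(J)$. For $x\le Q(p-\delta_1)$ we have $V_\pm(x)\le p-\delta_1+c+C/\sqrt n<p$. Hence, on $\mathcal G'$,

$$V_\pm^{-1}(p)\le\xi\iff V_\pm(\xi)\ge p\iff\frac{\sqrt n\,[\tilde F_n(\xi)-p]}{s_n(\xi)}\ge\mp z .$$

By the second part of (R1), $P_*\{V_\pm^{-1}(p)\le\xi\}=\Phi(\pm z)+O(\tau_n)$. Now $V_+^{-1}(p)\le V_-^{-1}(p)$, and almost surely neither function jumps at $\xi$. Subtracting the two probabilities gives the bound on the coverage error.

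Next fix a model, and let $x_n(t)=\tilde F_n^{-1}(p+t/\sqrt n)$. The Bahadur–Ghosh representation in Theorem 4.1(i) of Chu and Nakayama [2012], whose hypotheses follow from Assumptions M1–M3, gives

$$x_n(t)=\tilde\xi+t\phi/\sqrt n+o_P(n^{-1/2})$$

for each fixed $t$. By Lemma A.1 and the continuity of $\sigma$, both $s_n(x_n(t))$ and $s_n(x_n(t)-)$ converge in probability to $\psi$.

Let $t<z\psi<t'$. With probability tending to 1, we then have $V_-(x_n(t)-)<p\le V_-(x_n(t'))$. The monotonicity shown above places $V_-^{-1}(p)$ between $x_n(t)$ and $x_n(t')$. Letting $t$ and $t'$ approach $z\psi$ gives $V_-^{-1}(p)=\tilde\xi+z\kappa/\sqrt n+o_P(n^{-1/2})$. The same argument with $t<-z\psi<t'$ handles $V_+^{-1}(p)$. □
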